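\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbf A}
\newcommand{\K}{\mathbf K}
\newcommand{\I}{\mathbf I}
\newcommand{\PS}{\mathbf P_S}
\newcommand{\E}{\mathbb E}
\newcommand{\Er}{\mathrm{Er}_{\mathbf A}}
\newcommand{\opt}{\mathrm{OPT}_k}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\kdpp}{k\text{-}\mathrm{DPP}(\mathbf A^\top\mathbf A)}
\newcommand{\ee}{\mathrm e}

\title{A short counting proof of the Master Theorem for\\
Column Subset Selection and the Nystr\"om method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Master Theorem of Derezi\'nski, Khanna and Mahoney uses the stable
ranks of a matrix to compare $k$ columns drawn by volume sampling with
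the best rank $k$ approximation. Its proof analyzes a determinantal point
process of random size, and then returns to size $k$ through a
concentration bound and Newton's inequalities. We prove the theorem by
one double count, in which each eigenvalue is given one of three
weights. The argument fits on a page and gives a smaller bound under a
weaker hypothesis. Other choices of the weights remove the theorem's
extra factor $(1+2\epsilon)^2$ altogether, as its authors predicted, and
give short proofs of their guarantees for polynomial and exponential
spectral decay.
\end{abstract}

\section{Introduction}\label{s:intro}

We study how well a matrix can be reconstructed from a few of its own
columns. This task is the Column Subset Selection Problem (CSSP).

\begin{definition}[CSSP]
Let $\A$ be a real $m\times n$ matrix with columns
$\mathbf a_1,\dots,\mathbf a_n$. For $S\subseteq[n]=\{1,\dots,n\}$, let
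$\PS$ be the orthogonal projection onto the span of the columns indexed
by $S$. The CSSP asks for a set $S$ of size $k$ with the least error
\[
  \Er(S)=\|\A-\PS\A\|_F^2 .
\]
\end{definition}

Throughout, $r$ is the rank of $\A$ and
$\lambda_1\ge\dots\ge\lambda_r>0$ are the nonzero eigenvalues of
$\A^\top\A$. The benchmark for $\Er(S)$ is the squared Frobenius error of
the truncated singular value decomposition, $\opt=\sum_{i>k}\lambda_i$.

Volume sampling, written $S\sim\kdpp$, draws a set of size $k$ with
probability proportional to the principal minor of $\A^\top\A$ that it
indexes. \citet{DRVW06} proved that it achieves
$\E[\Er(S)]\le(k+1)\opt$, and that no method has a better factor for all
matrices. \citet{DKM20} showed that the factor is much smaller when $k$
lies in a flat enough part of the spectrum. Their proof, the only one we
know of in the literature, has four stages:
\begin{enumerate}
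\item[(a)] an expectation formula for a determinantal point process (DPP)
  of random size (their Lemmas 5--7);
\item[(b)] an estimate of its mean size through a modified spectrum
  (their Lemma 1);
\item[(c)] a variance estimate and a Chernoff bound for the size
  (their Lemma 2);
\item[(d)] a return to size $k$, using the classical error formula for
  volume sampling and Newton's inequalities (their Lemma 3).
\end{enumerate}
Of these ingredients we keep only the classical error formula. Further
earlier work is discussed in Appendix~\ref{s:related}.

\medskip\noindent\textbf{Contributions.}
All of our bounds come from one counting inequality
(Lemma~\ref{l:weights}), applied with different weights.
\begin{enumerate}
\item \underline{Short proof}: The weights $0$, $1$ and $\gamma$, for a
  suitable $\gamma>1$, give the Master Theorem at full strength
  (Theorem~\ref{t:master}).
\item \underline{No extra factor}: A slightly larger third weight
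  removes the factor $(1+2\epsilon)^2$ completely (Theorem~\ref{t:sharp}).
\item \underline{Spectral decay}: The weights $0$ and $1$ give the decay
  guarantees of \citet{DKM20} with a much smaller constant
  (Theorem~\ref{t:decay}).
\end{enumerate}
Weighted double counting is a standard device, and \citet{DW20} use a
closely related form of it for sums of Bernoulli variables. What we add
is the choice of weights, which reduces the Master Theorem to a
comparison of two affine functions.

\subsection{Main results}

The bounds are expressed through the following quantity, which
\citet{DKM20} took from \citet{BLLT20}.

\begin{definition}[Stable rank]
For an integer $0\le s<r$, put
$\sr_s(\A)=\sum_{i>s}\lambda_i/\lambda_{s+1}$ and $t_s=s+\sr_s(\A)$.
\end{definition}

Note that $t_s\le r$. So whenever $k<t_s$, volume sampling is well defined
and $\opt>0$.

\begin{theorem}[Master Theorem]\label{t:master}
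Let $0\le s<r$ and $s<k<t_s$, and draw $S\sim\kdpp$. Then
\begin{equation}\label{eq:master}
  \frac{\E[\Er(S)]}{\opt}\le\Big(1+\frac1k\Big)\Phi_s(k),
  \qquad
  \Phi_s(k)=\Big(1+\frac{s}{k-s}\Big)\sqrt{1+\frac{2(k-s)}{t_s-k}} .
\end{equation}
In particular, the left side is at most $(1+2\epsilon)^2\,\Phi_s(k)$
whenever $0<\epsilon\le\frac12$ and
$s+\frac7{\epsilon^4}\ln^2\frac1\epsilon\le k\le t_s-1$.
\end{theorem}

The last sentence is Theorem 1 of \citet{DKM20}. They expected the bound
to hold without the factor $(1+2\epsilon)^2$, and showed that this would
follow from a convexity conjecture. A small adjustment to our count
proves it unconditionally.

\begin{theorem}[No extra factor]\label{t:sharp}
Let $0\le s<k<r$ and draw $S\sim\kdpp$. Then
\[
  \frac{\E[\Er(S)]}{\opt}\le
  \frac{k+1}{k+1-s}
  \left(\frac12+\sqrt{\frac14+\frac{(k-s)\lambda_{s+1}}{\opt}}\right).
\]
If $k<t_s$, the right side is at most $\Phi_s(k)$.
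\end{theorem}

The main application of the Master Theorem is to spectra with a known
rate of decay. These can be handled directly by the same count.

\begin{theorem}[Spectral decay]\label{t:decay}
Let $0<c_1\le c_2$, $\kappa=c_2/c_1$ and $1\le k<r$, and draw
$S\sim\kdpp$.
\begin{enumerate}
\item If $p>0$ and $c_1i^{-p}\le\lambda_i\le c_2i^{-p}$ for all $i\le r$,
  then $\E[\Er(S)]\le\ee\kappa(p+1)\,\opt$.
\item If $0<\delta<1$ and
  $c_1(1-\delta)^i\le\lambda_i\le c_2(1-\delta)^i$ for all $i\le r$,
  then $\E[\Er(S)]\le\ee\kappa(1+2\delta k)\,\opt$.
\end{enumerate}
\end{theorem}

This gives Theorem 2 of \citet{DKM20} with absolute constant $2\ee$,
where their proof yields a constant in the hundreds. We prove
Theorem~\ref{t:master} in Section~\ref{s:upper}. It does not depend on
Theorems~\ref{t:sharp} and~\ref{t:decay}, whose proofs are in
Appendices~\ref{a:sharp} and~\ref{a:decay}.

\subsection{The Nystr\"om method}

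The Nystr\"om method approximates a positive semidefinite matrix $\K$ by
$\widehat\K(S)=\K_{[n],S}\,\K_{S,S}^\dagger\,\K_{S,[n]}$. Our bounds
apply to it through a known correspondence \citep{BW09,DKM20}.

\begin{remark}
Write $\K=\A^\top\A$. Then $\K-\widehat\K(S)=\A^\top(\I-\PS)\A$ is
positive semidefinite and has trace $\Er(S)$. Hence all three theorems
hold with the trace norm error $\|\K-\widehat\K(S)\|_*$ in place of
$\Er(S)$.
\end{remark}

\section{Upper bounds}\label{s:upper}

In this section we prove Theorem~\ref{t:master}. The letters $J$ and $U$
denote subsets of $[r]$, and complements are taken in $[r]$. Write
$\lambda^J=\prod_{i\in J}\lambda_i$, and let $e_k=\sum_{|J|=k}\lambda^J$
be the $k$th elementary symmetric polynomial of the eigenvalues. We start
from the classical error formula, whose short proof is included in
Appendix~\ref{s:dpp}.

\begin{lemma}[\citealp{DRVW06}]\label{l:formula}
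If $k<r$ and $S\sim\kdpp$, then $\E[\Er(S)]=(k+1)\,e_{k+1}/e_k$.
\end{lemma}

To compare $e_{k+1}$ with $e_k$, we let each set $U$ of size $k+1$ share
out its term $\lambda^U$ among the sets $U\setminus\{i\}$, in proportion
to weights $w_i$ of our choice. We write $w(J)=\sum_{i\in J}w_i$.

\begin{lemma}\label{l:weights}
Let $k<r$, and let $w_1,\dots,w_r\ge0$ include at most $k$ zeros. Then
\[
  \frac{e_{k+1}}{e_k}\le
  \max_{|J|=k}\ \sum_{i\notin J}\frac{w_i\lambda_i}{w(J)+w_i}.
\]
\end{lemma}

\begin{proof}
Every $U$ of size $k+1$ has $w(U)>0$. Substituting $U=J\cup\{i\}$ gives
\[
  e_{k+1}
  =\sum_{|U|=k+1}\lambda^U\sum_{i\in U}\frac{w_i}{w(U)}
  =\sum_{|J|=k}\lambda^J\sum_{i\notin J}\frac{w_i\lambda_i}{w(J)+w_i}.
\]
Now bound the last inner sum by its maximum over $J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:master}]
Put $l=k-s$ and $\gamma=\sqrt{1+2l/(t_s-k)}>1$, so that
$\Phi_s(k)=k\gamma/l$. Since
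$\opt\ge\sum_{i>s}\lambda_i-l\lambda_{s+1}=(t_s-k)\lambda_{s+1}$, we have
\begin{equation}\label{eq:gamma}
  \frac{l\lambda_{s+1}}{\opt}\le\frac{l}{t_s-k}
  =\frac{\gamma^2-1}{2}\le\gamma(\gamma-1).
\end{equation}
Split the indices into three blocks, with weights
\[
  w_i=\begin{cases}
    0, & i\le s\quad\text{(the head)},\\
    1, & s<i\le k\quad\text{(the middle)},\\
    \gamma, & i>k\quad\text{(the tail)}.
  \end{cases}
\]
Let $J$ be any set of size $k$, and suppose that it misses exactly $j$ of
the $l$ middle indices. The head and middle together have only $k$
indices, so $J$ contains at least $j$ tail indices. Therefore
\[
  w(J)\ge l+(\gamma-1)j>0 .
\]
On the other hand, each middle eigenvalue is at most $\lambda_{s+1}$, and
the tail eigenvalues sum to $\opt$. By \eqref{eq:gamma},
\[
  \sum_{i\notin J}w_i\lambda_i
  \le\gamma\,\opt+j\lambda_{s+1}
  \le\frac{\gamma\,\opt}{l}\big(l+(\gamma-1)j\big)
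  \le\frac{\gamma\,\opt}{l}\,w(J).
\]
Lemma~\ref{l:weights} now gives $e_{k+1}/e_k\le\gamma\,\opt/l$.
Multiplying by $k+1$ and using Lemma~\ref{l:formula}, we obtain
\eqref{eq:master}.

The hypotheses in the last sentence of the theorem imply $s<k<t_s$. They
also imply $k\ge1/\epsilon$, because $7\ln^22>1$. Thus
$1+1/k\le1+\epsilon\le(1+2\epsilon)^2$.
\end{proof}

The proof shows where the square root in $\Phi_s(k)$ comes from. The two
affine functions of $j$ that we compared, $l+(\gamma-1)j$ and
$\gamma\,\opt+j\lambda_{s+1}$, are proportional exactly when the tail
weight solves the quadratic equation
$\gamma(\gamma-1)=l\lambda_{s+1}/\opt$.

\section{Conclusions and open problems}

The Master Theorem rests on a simple fact: a set of size $k$ contains an
index from the tail for each index that it misses among the first $k$.
Once the tail has the right weight, this fact bounds $e_{k+1}/e_k$ one
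set at a time, and sets of other sizes play no role.

Conjecture 1 of \citet{DKM20} asserts that $(k+1)e_{k+1}/e_k$ is convex
in $k$. Theorem~\ref{t:sharp} gives the improvement of the Master Theorem
that motivated the conjecture, but does not decide the conjecture
itself. It would also be interesting to find a similar count for greedy
selection, whose error is not determined by the spectrum.

\appendix

\section{Additional related works}\label{s:related}

None of the results mentioned here is used in our proofs.

\medskip\noindent\underline{Volume sampling} was analyzed through the
ratio $e_{k+1}/e_k$ by \citet{DRVW06}. Using Schur concavity,
\citet[Lemma 3.1]{GS12} proved
$e_{k+1}/e_k\le\mathrm{OPT}_s/(k+1-s)$, which is what
Lemma~\ref{l:weights} gives when the middle and the tail have equal
weights. In terms of stable rank, this yields the approximation factor
$\frac{k+1}{k+1-s}\big(1+\frac{k-s}{t_s-k}\big)$, which lacks the square
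root of the Master Theorem. For $s=0$ and $t_0=k+1$ it equals $k+1$,
while $\Phi_0(k)=\sqrt{2k+1}$. The heavier tail weight accounts for this
gain. \citet{HdH20} evaluate the ratio for geometric spectra, and bound
it for other spectra by its monotonicity in the eigenvalues.

\medskip\noindent\underline{Sums of Bernoulli variables} are the setting
of the closest earlier technique. Independent trials with success
probabilities $p_i=\lambda_i/(\lambda_i+\alpha)$ produce $j$ successes
with probability proportional to $e_j\alpha^{-j}$. So the theorem of
\citet{Dar64} on the mode implies $e_{k+1}\le\alpha e_k$ when
$\sum_ip_i\le k$; see \citet{Pit97} for such ratio bounds. This
implication is also the case $w_i=1/(\lambda_i+\alpha)$ of
Lemma~\ref{l:weights}.

\citet[equations (5) and (6)]{DW20} use the double count behind
Lemma~\ref{l:weights} in complementary form, sharing each set among its
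supersets with weights $p_i/(1-p_i)$ or $p_i$. With Jensen's inequality,
the proof of their Proposition 1 obtains
$(k+1)e_{k+1}/e_k\le\alpha\sum_ip_i$ when $\sum_ip_i\le k$. Combining this
with Lemma 1 of \citet{DKM20} at $\epsilon=0$ is another way to reach the
bound $\Phi_s(k)$, although we have not seen the combination in print.
That route needs a double count, a convexity step and an estimate of the
mean $\sum_ip_i$. With weights that are constant on blocks, the double
count suffices.

\section{Determinantal point processes}\label{s:dpp}

For $\K=\A^\top\A$, volume sampling is the fixed-size DPP that gives each
$S\subseteq[n]$ of size $k$ probability proportional to $\det\K_{S,S}$.
Lemma~\ref{l:formula} is the only fact about it that we need. The proof
below is the standard one \citep{DRVW06,GS12}.

\begin{proof}[Proof of Lemma~\ref{l:formula}]
A Gram determinant is a squared volume. So for $i\in[n]\setminus S$, the
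base-times-height rule gives
\[
  \det\K_{S\cup\{i\},S\cup\{i\}}
  =\det\K_{S,S}\cdot\|\mathbf a_i-\PS\mathbf a_i\|^2,
\]
where both sides vanish if the columns in $S$ are dependent. Columns in
$S$ contribute nothing to $\Er(S)$, so summing over $i\in[n]\setminus S$
and over $S$ yields
\[
  \sum_{S\subseteq[n],\,|S|=k}\det\K_{S,S}\cdot\Er(S)
  =(k+1)\sum_{T\subseteq[n],\,|T|=k+1}\det\K_{T,T}.
\]
The principal minors of order $j$ sum to $e_j$, as both quantities are the
coefficient of $x^j$ in $\det(\I+x\K)$. Hence the right side is
$(k+1)e_{k+1}$, and the normalizing constant of the distribution is $e_k$.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{a:sharp}

Put $l=k-s$ and $\rho=\frac12+\sqrt{\frac14+l\lambda_{s+1}/\opt}$, so that
$\rho>1$ and $\rho(\rho-1)=l\lambda_{s+1}/\opt$. Write $\rho=1+lu$. Then
$u>0$ and $\lambda_{s+1}=u\rho\,\opt$.

Give the head, middle and tail the weights $0$, $1$ and
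$\rho+u=1+(l+1)u$. As before, a set $J$ of size $k$ that misses exactly
$j$ middle indices contains at least $j$ tail indices, so
$w(J)\ge l+(l+1)ju$. Thus $w(J)+w_i$ is at least $(l+1)(1+ju)$ for $i$ in
the middle, and at least $(l+1)(1+ju+u)$ for $i$ in the tail. It follows
that
\[
  (l+1)\sum_{i\notin J}\frac{w_i\lambda_i}{w(J)+w_i}
  \le\Big(\frac{ju\rho}{1+ju}+\frac{\rho+u}{1+ju+u}\Big)\opt
  \le\Big(\frac{ju\rho}{1+ju}+\frac{\rho}{1+ju}\Big)\opt
  =\rho\,\opt .
\]
The second inequality holds because $j\le l$ implies $\rho\ge1+ju$.
Lemmas~\ref{l:formula} and~\ref{l:weights} give
$\E[\Er(S)]\le\frac{k+1}{l+1}\,\rho\,\opt$, which is the first claim.

If $k<t_s$, then \eqref{eq:gamma} says that
$\rho(\rho-1)\le\gamma(\gamma-1)$, so $\rho\le\gamma$. Since
$\frac{k+1}{l+1}\le\frac kl$, we conclude that
$\frac{k+1}{l+1}\rho\le k\gamma/l=\Phi_s(k)$. \qed

\section{Proof of Theorem~\ref{t:decay}}\label{a:decay}

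Fix an integer $0\le l\le k$. Set $w_i=0$ for $i\le k-l$ and $w_i=1$
otherwise. A set $J$ of size $k$ has $w(J)\ge l$, so each nonzero term in
Lemma~\ref{l:weights} has denominator at least $l+1$. There are at most
$r-k$ such terms, and their indices are distinct and exceed $k-l$. Their
numerators therefore sum to at most $\sum_{i=k+1}^r\lambda_{i-l}$. By
Lemma~\ref{l:formula},
\begin{equation}\label{eq:shift}
  \frac{\E[\Er(S)]}{\opt}
  \le\frac{k+1}{l+1}\cdot\max_{k<i\le r}\frac{\lambda_{i-l}}{\lambda_i}.
\end{equation}
This inequality also follows from the proof of Lemma 3.1 of \citet{GS12}.
It remains to choose $l$.

\medskip\noindent\textbf{(1) Polynomial decay.}
Take $l=\lfloor\frac{k+1}{p+1}\rfloor\le k$. The first factor in
\eqref{eq:shift} is at most $p+1$. For $i>k$ we have $l/i\le1/(p+1)$, so
\[
  \lambda_{i-l}/\lambda_i\le\kappa(1-l/i)^{-p}
  \le\kappa(1+1/p)^p\le\ee\kappa .
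\]

\noindent\textbf{(2) Exponential decay.}
Take $l=\min\{k,\lfloor1/\delta\rfloor-1\}\ge0$. Either $l=k$, or
$l+1=\lfloor1/\delta\rfloor\ge1/(2\delta)$. In both cases the first factor
in \eqref{eq:shift} is at most $1+2\delta k$. Since
$l\le(1-\delta)/\delta$,
\[
  \lambda_{i-l}/\lambda_i\le\kappa(1-\delta)^{-l}
  =\kappa\Big(1+\frac{\delta}{1-\delta}\Big)^l\le\ee\kappa .
\]
Substituting these estimates into \eqref{eq:shift} proves both claims.
\qed

\end{document}
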